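# Wasserstein robust combinatorial optimization with a small sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the complexity of a Wasserstein robust combinatorial problem depends on the number $N$ of observed cost vectors. The costs lie in known intervals, and the worst-case expected cost is minimized. For the maximum norm, the problem is reduced to the deterministic one with $N-1$ additional equality constraints. The converse reduction holds when all solutions have the same cardinality. The resulting algorithms and lower bounds separate the basic network problems. In particular, the spanning tree problem is fixed-parameter tractable in $N$, and the shortest path problem is polynomial for each fixed $N$, with a conditionally optimal exponent. All norms and risk levels for which a fixed sample size makes these two problems easy are identified.

## 1 Introduction

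The costs in a combinatorial optimization problem are often known only through a few past observations. The Wasserstein robust approach [18] guards against overfitting them by evaluating each solution under the worst distribution close to the empirical one. The approach is most useful when data are scarce. Large samples are also sometimes replaced by a few cluster centers to shorten the computations [23].

Wang et al. [24] applied this model to the shortest path problem with interval costs and gave mixed integer formulations. Jackiewicz, Kasperski and Zieliński [12] extended it to general combinatorial problems, with the Conditional Value at Risk (CVaR) at level $\alpha$ as the criterion. They proved strong NP-hardness for every $\alpha<1$, by a reduction in which the sample grows with the instance. For the expectation ($\alpha=1$), polynomial algorithms are known when the support is unrestricted [12, 13], and when it is a box and distances are measured in the 1-norm [12]. For a box and any other norm, these papers offer mixed integer programs, row generation and an approximation algorithm. This includes the maximum norm, which is used in the experiments of [12].

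We ask whether a small sample makes the problem easy to solve exactly, and what each further observation costs. The classical min-max model suggests a negative answer, because its path and tree versions are NP-hard for two scenarios [15]. The Wasserstein model behaves differently. For the expectation and the maximum norm, each observation after the first acts as one equality constraint with coefficients in $\{0,\pm1\}$. Five polynomially solvable problems then have the following complexities, where $n$ is the number of elements and $L$ bounds the number of arcs on a path.

| Problem | Complexity with $N$ observations |
|---|---|
| Global Minimum Cut | polynomial, even if $N$ is part of the input |
| Spanning Tree | fixed-parameter tractable in $N$; strongly NP-hard for unbounded $N$ |
| Shortest Path | time $O(nL^{N-1}\log n)$ for fixed $N$; W[1]-hard in $N$ |
| Assignment | equivalent to Minimum Cost Exact Matching for each fixed $N\ge2$ |
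| Minimum $s$–$t$ Cut | strongly NP-hard for $N=2$ |

The exponent $N-1$ is optimal under the Min-Weight $k$-Clique Hypothesis. We also prove a dichotomy: for fixed $N\ge2$, the path and tree problems with the $q$-norm are polynomial if $\alpha=1$ and $q\in\{1,\infty\}$, and NP-hard otherwise.

Our decomposition is in the spirit of the theorem of Bertsimas and Sim [4], and its cost vectors come from distorted samples, a device used for approximation in [12]. Exact matching has earlier been linked to top-$k$ matching [8] and to recoverable robust assignment [9]. Other borrowed techniques are credited where they are used.

Section 2 states the problem. Section 3 relates it to the deterministic problem with equality constraints. Section 4 treats the network problems in the table, and Section 5 deals with the remaining norms and risk levels.

## 2 Problem formulation

Let $[n]=\{1,\dots,n\}$ and let $\mathcal X$ be a nonempty family of subsets of $[n]$. For a vector $\xi$ we write $\xi(X)=\sum_{j\in X}\xi_j$. The deterministic problem $\mathcal P$ is to minimize $\xi(X)$ over $X\in\mathcal X$, for a given $\xi\ge0$. In the Representatives Selection problem (RS), the elements, called tools, are partitioned into classes, and a solution takes one tool from each class. RS is a special case of both Shortest Path and Spanning Tree [12].

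The support set is the box $\Xi_{a,b}=\{\xi: a\le\xi\le b\}$, where $0\le a\le b$. We are given observations $\hat\xi_1,\dots,\hat\xi_N\in\Xi_{a,b}$ with mean $\bar\xi$ and empirical distribution $\widehat{\mathbb P}^N$. The number $\sigma_{ij}=b_j-\hat\xi_{ij}$ is the *slack* of element $j$ in observation $i$.

Fix $q\in[1,\infty]$ and a radius $\epsilon\ge0$. The Wasserstein ball $\mathbb B_\epsilon(\widehat{\mathbb P}^N)$ consists of the distributions on $\Xi_{a,b}$ that can be coupled with $\widehat{\mathbb P}^N$ so that the expected $q$-norm distance is at most $\epsilon$. For $\alpha\in(0,1]$, the problem of [12] is

$$\text{Distr }\mathcal P:\qquad \min_{X\in\mathcal X}\ \sup_{\mathbb P\in\mathbb B_\epsilon(\widehat{\mathbb P}^N)}\mathrm{CVaR}^\alpha_{\mathbb P}[\tilde\xi(X)],$$

where $\mathrm{CVaR}^\alpha[Y]=\inf_{\theta}\{\theta+\frac1\alpha \mathrm E\max(Y-\theta,0)\}$. The data $a,b,\hat\xi_i,\epsilon$ are rational and encoded in binary.

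For $\alpha=1$ the objective is the worst-case expected cost, which we denote by $F(X)$. The next lemma is a form of a known result [12, 18].

**Lemma 1.** *For each $X\subseteq[n]$,*

$$F(X)=\bar\xi(X)+\frac1N\max\Big\{\sum_{i=1}^N\Delta_i(X):\ 0\le\Delta_i\le\sigma_i,\ \sum_{i=1}^N\|\Delta_i\|_q\le N\epsilon\Big\}.$$

*Proof.* Given in Appendix A. ∎

The analogous statement for $\alpha<1$ in [12, Lemma 1] can fail, and we do not use it. For example, take $n=N=1$, the support $[0,2]$, the observation $0$, $\epsilon=1$ and $\alpha=1/2$. Moving half of the mass to $2$ gives CVaR equal to $2$, while moving the whole atom gives at most $1$.

We write $\text{Distr}_N\,\mathcal P$ for the problem with $N$ observations, $\alpha=1$ and $q=\infty$. It is the subject of Sections 3 and 4. For the notions of parameterized complexity, see [5].

## 3 Minimizing the worst-case expected cost

Let $q=\infty$. If $\|\Delta_i\|_\infty$ is bounded by $d_i$ in Lemma 1, the best choice is $\Delta_{ij}=\min\{d_i,\sigma_{ij}\}$. Hence

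$$F(X)=\max\Big\{\frac1N\sum_{i=1}^N\sum_{j\in X}\min\{\hat\xi_{ij}+d_i,\,b_j\}:\ d\ge0,\ \sum_{i=1}^Nd_i\le N\epsilon\Big\}.\tag{1}$$

We will turn this maximum into a minimum. For an element $j$ and a *label* $I\subseteq[N]$, define

$$c_{jI}=\frac1N\Big(\sum_{i\in I}\hat\xi_{ij}+\sum_{i\notin I}b_j\Big)\ge0 .$$

A tuple $\mathcal S=(S_1,\dots,S_N)$ of subsets of $[n]$ gives element $j$ the label $I(j)=\{i:j\in S_i\}$. Put $c^{\mathcal S}_j=c_{jI(j)}$. Thus $c^{\mathcal S}$ is the mean of a distorted sample, in which observation $i$ is kept on $S_i$ and replaced by the upper bounds elsewhere.

A set $X$ is *balanced* for $\mathcal S$ if the $N-1$ *counters*

$$z_i(X)=|X\cap S_i|-|X\cap S_1|,\qquad i=2,\dots,N,$$

are all zero. For each $i$, order the elements by nonincreasing slack $\sigma_{ij}$, breaking ties in a fixed way. We call $\mathcal S$ a *prefix tuple* if each $S_i$ is an initial segment, possibly empty, of the $i$th order. There are $(n+1)^N$ prefix tuples.

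**Lemma 2.** *For each $X\subseteq[n]$ and each tuple $\mathcal S$,*

$$F(X)\le c^{\mathcal S}(X)+\epsilon\max_{i\in[N]}|X\cap S_i|.\tag{2}$$

*For each $X$, equality holds for some prefix tuple for which $X$ is balanced. This tuple can be found in time polynomial in the input size.*

*Proof.* Take $d$ feasible in (1). Bound $\min\{\hat\xi_{ij}+d_i,b_j\}$ by its first argument if $j\in S_i$, and by its second otherwise. The objective of (1) is then at most

$$c^{\mathcal S}(X)+\frac1N\sum_{i=1}^Nd_i|X\cap S_i|,\tag{3}$$

which gives (2).

Let $k=|X|$. Let $\tau_i(1)\ge\dots\ge\tau_i(k)$ be the slacks of the elements of $X$ in the $i$th order, and put $\tau_i(k+1)=0$. Choose the smallest $\lambda\in\{0,\dots,k\}$ with $\sum_i\tau_i(\lambda+1)\le N\epsilon$. Let $S_i$ be the shortest initial segment of the $i$th order that contains $\lambda$ elements of $X$. Then $X$ is balanced for $\mathcal S$.

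If $\lambda=0$, then $d_i=\tau_i(1)$ is feasible in (1), and both sides of (2) equal $b(X)$.

If $\lambda\ge1$, then $\sum_i\tau_i(\lambda+1)\le N\epsilon<\sum_i\tau_i(\lambda)$. So there are $d_i\in[\tau_i(\lambda+1),\tau_i(\lambda)]$ with $\sum_id_i=N\epsilon$. We have $\sigma_{ij}\ge d_i$ on $X\cap S_i$ and $\sigma_{ij}\le d_i$ on $X\setminus S_i$. Therefore the objective of (1) at $d$ equals (3), which is $c^{\mathcal S}(X)+\epsilon\lambda$. ∎

The radius is usually tuned by solving the problem for many values of $\epsilon$. Lemma 2 shows that a short list of solutions covers all of them, whatever the sample size.

**Corollary 1.** *There are solutions $X_0,\dots,X_n$, independent of $\epsilon$, such that for each $\epsilon\ge0$ one of them is optimal.*

*Proof.* Let $G_\lambda$ be the minimum of $c^{\mathcal S}(X)$ over $X\in\mathcal X$ and tuples with $\max_i|X\cap S_i|\le\lambda$. Let $X_\lambda$ attain it. By (2), $F(X_\lambda)\le G_\lambda+\epsilon\lambda$. By the equality case, every $X\in\mathcal X$ satisfies $F(X)\ge G_\lambda+\epsilon\lambda$ for some $\lambda\in\{0,\dots,n\}$. ∎

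In the problem $\text{Balanced}_N\,\mathcal P$ we are given $\mathcal X$, costs $c\in\mathbb Z^n_+$ and a tuple $\mathcal S$. We seek a cheapest balanced $X\in\mathcal X$, or the answer that there is none. For $N=1$ this is $\mathcal P$ itself.

**Theorem 1.**

*(a) $\text{Distr}_N\,\mathcal P$ reduces to $(n+1)^N$ instances of $\text{Balanced}_N\,\mathcal P$ with the same set $\mathcal X$.*

*(b) Consider an instance of $\text{Balanced}_N\,\mathcal P$, together with a set $J\supseteq S_1\cup\dots\cup S_N$ such that $|X\cap J|$ is the same for all $X\in\mathcal X$. This instance reduces to one instance of $\text{Distr}_N\,\mathcal P$ with the same set $\mathcal X$. The new data are integers bounded by a polynomial in $n$, $N$ and $\max_jc_j$.*

*In particular, if all feasible solutions have the same cardinality, the two problems are polynomially equivalent for each fixed $N$.*

*Proof.* (a) For each prefix tuple $\mathcal S$, solve the balanced problem with the costs $c^{\mathcal S}_j+\epsilon\,\mathbb 1[j\in S_1]$, scaled to integers. Return the solution of least unscaled cost. The cost of a balanced $X$ is the right-hand side of (2), so it is at least $F(X)$. By Lemma 2, an optimal solution $X^*$ is balanced and costs exactly $F(X^*)$ in one of these instances. Hence the returned solution is optimal.

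(b) If an element belongs to all the sets $S_i$, remove it from all of them. This changes no counter. Let $m_j$ be the number of sets containing $j$, and let $C=1+\sum_jc_j$. Define

$$\epsilon=NC,\qquad b_j=c_j+N^2C\,\mathbb 1[j\in J]+(N-1)Cm_j,\qquad \hat\xi_{ij}=b_j-N^2C\,\mathbb 1[j\in S_i],$$

and $a_j=\min_i\hat\xi_{ij}$. These numbers are nonnegative because $S_i\subseteq J$.

Every nonzero slack equals the whole budget $N\epsilon$. So (1) gives $F(X)=\bar\xi(X)+\epsilon\max_i|X\cap S_i|$. Since $\bar\xi_j=c_j+N^2C\,\mathbb 1[j\in J]-Cm_j$, we obtain

$$F(X)=N^2C\,|X\cap J|+c(X)+C\Big(N\max_i|X\cap S_i|-\sum_{i=1}^N|X\cap S_i|\Big).$$

The first term is constant, and $0\le c(X)<C$. The expression in parentheses is a nonnegative integer that vanishes exactly when $X$ is balanced. Thus, if a balanced solution exists, every minimizer of $F$ is a cheapest balanced solution. ∎

In part (b), the support is the smallest box containing the sample, which is the choice made in [24]. All hardness results below therefore hold for that choice.

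## 4 Solving the basic network problems

### 4.1 The Shortest Path problem

Let $G=(V,A)$ be a directed graph with $n$ arcs and no isolated nodes, and let $\mathcal X$ be the set of simple $s$–$t$ paths. Let $L\le|V|-1$ be a known upper bound on the number of arcs of such a path. In an acyclic graph we take $L$ to be the exact maximum.

**Theorem 2.** *For each fixed $N$, $\text{Distr}_N$ Shortest Path can be solved with $O(nL^{N-1}\log n)$ arithmetic operations. In acyclic graphs, $O(nL^{N-1})$ operations suffice.*

*Proof.* Build a graph $G'$ with nodes $(v,z)$, where $v\in V$ and $z=(z_2,\dots,z_N)\in\{-L,\dots,L\}^{N-1}$. For a label $I$, let $w(I)_i=\mathbb 1[i\in I]-\mathbb 1[1\in I]$. For each arc $j=(u,v)$ and each label $I$, join $(u,z)$ to $(v,z+w(I))$ whenever both nodes exist. Give this arc the length $c_{jI}+\epsilon\,\mathbb 1[1\in I]\ge0$.

A path from $(s,0)$ to $(t,0)$ in $G'$ is an $s$–$t$ walk in $G$ with labeled steps, in which every $i\in[N]$ occurs in the same number $\lambda$ of labels. Its length is $\epsilon\lambda$ plus the sum of the numbers $c_{jI}$ over its steps. Delete cycles from the walk to get a simple path $X$. Let $S_i$ consist of the arcs of $X$ whose remaining label contains $i$. Then $|S_i|\le\lambda$, and since $c_{jI}\ge0$, inequality (2) shows that $F(X)$ is at most the length of the path in $G'$.

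Conversely, label an optimal path $X^*$ by the tuple from Lemma 2. The counters stay in $[-L,L]$ along $X^*$ and end at zero. This gives a path in $G'$ of length $F(X^*)$.

A shortest path in $G'$ therefore yields an optimal solution. The graph $G'$ has at most $2^Nn(2L+1)^{N-1}$ arcs, and it is acyclic if $G$ is. Dijkstra's algorithm, or dynamic programming in the acyclic case, gives the bounds. ∎

So each observation multiplies the running time by $O(L)$. We show that this is unavoidable under the *Min-Weight $k$-Clique Hypothesis* [16]. It asserts that there is a constant $\gamma$ with the following property. For every $k\ge3$, finding a $k$-clique of minimum edge weight in a graph with $\nu$ vertices and integer weights in $[1,\nu^{\gamma k}]$ requires time $\nu^{k-o(1)}$ on a word RAM.

**Theorem 3.**

*(a) Fix $N\ge2$ and $\delta>0$. Under the Min-Weight $k$-Clique Hypothesis, $\text{Distr}_N$ Shortest Path cannot be solved in time $O(nL^{N-1-\delta})$, even in acyclic graphs with polynomially bounded integer data.*

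*(b) The problem is W[1]-hard with respect to $N$, even in series-parallel graphs with polynomially bounded integer data.*

*Proof.* Given in Appendix A. ∎

Since $L\le n$, part (a) also excludes time $O(n^{1-\delta}L^{N-1})$. For $N=2$ it is analogous to the lower bound of Kociumaka and Polak [14] for hop-bounded paths.

### 4.2 The Spanning Tree problem

For trees, $N$ can be removed from the exponent. We use two classical results.

- A mixed integer linear program with $p$ integer variables and encoding length $\ell$ can be solved in time $f(p)\,\ell^{O(1)}$ for a computable function $f$ [17].
- The intersection of two matroid base polytopes is integral, and a cheapest common base can be found in polynomial time [22, Chapter 41].

Fixing the number of elements of each type and then applying matroid intersection is an idea of [21], developed further in [7].

**Theorem 4.** *Let $\mathcal X$ be the set of bases of a matroid whose base polytope $Q$ is given by a linear system of polynomial size, possibly with auxiliary variables. Then $\text{Distr}_N\,\mathcal P$ is fixed-parameter tractable with respect to $N$. This applies to Spanning Tree and RS.*

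*Proof.* Consider the program

$$\begin{array}{lll}\min&\displaystyle\sum_{j\in[n]}\sum_{I\subseteq[N]}c_{jI}\,y_{jI}+\epsilon\lambda\\[2mm]
&\big(\sum_Iy_{jI}\big)_{j\in[n]}\in Q,\quad y\ge0,\\[1mm]
&\sum_jy_{jI}=k_I,\quad k_I\in\mathbb Z,&I\subseteq[N],\\[1mm]
&\sum_{I\ni i}k_I\le\lambda,&i\in[N].\end{array}\tag{4}$$

An integral feasible $y$ encodes a base with one label on each of its elements, such that every $i$ occurs in at most $\lambda$ labels. By Lemma 2, the best such solution has value $\min_XF(X)$, and its base is optimal.

Program (4) has only $2^N$ integer variables, so it can be solved within the required time. Let $(y^*,k^*,\lambda^*)$ be optimal. It remains to make $y^*$ integral.

Replace each element $j$ of the matroid by parallel copies $(j,I)$, $I\subseteq[N]$. The first line of constraints describes the base polytope of the new matroid. Indeed, each of its bases satisfies these constraints. Conversely, given $y$, put $x_j=\sum_Iy_{jI}$, draw a random base with marginals $x$, and give each of its elements $j$ the label $I$ with probability $y_{jI}/x_j$. The expected incidence vector is $y$.

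The constraints $\sum_jy_{jI}=k^*_I$ and $0\le y\le1$ describe the base polytope of a partition matroid. The point $y^*$ lies in both polytopes. Hence a cheapest common base costs no more than $y^*$, and together with $(k^*,\lambda^*)$ it is optimal in (4).

A description of $Q$ of polynomial size is immediate for RS. For spanning trees it is given in [25]. ∎

The dependence on $N$ cannot be polynomial unless P = NP.

**Proposition 1.** *If $N$ is part of the input, then $\text{Distr}_N$ RS is strongly NP-hard.*

*Proof.* Take an instance of Exact Cover [10] with sets $E_1,\dots,E_m\subseteq[N-1]$. Create the classes $\{k,k'\}$ for $k\in[m]$, and the class $\{0\}$. Put $S_i=\{k:i\in E_k\}$ for $i<N$, and $S_N=\{0\}$. A solution is balanced exactly when its unprimed tools from $[m]$ form an exact cover. Apply Theorem 1(b) with $c=0$ and $J$ the set of all tools. ∎

### 4.3 The Assignment problem

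Let $\mathcal X$ be the set of perfect matchings of a bipartite graph. In *Minimum Cost Exact Matching* we are given such a graph, nonnegative integer edge costs in binary, a set $R$ of red edges and an integer $k\in\{0,\dots,|R|\}$. We seek a cheapest perfect matching with exactly $k$ red edges.

**Theorem 5.** *For each fixed $N\ge2$, $\text{Distr}_N$ Assignment and Minimum Cost Exact Matching are equivalent under polynomial Turing reductions. In particular, two observations are as hard as any fixed number of them.*

*Proof.* By Theorem 1, it suffices to consider $\text{Balanced}_N$ Assignment.

Given an exact matching instance, add $k$ isolated edges of cost zero. Let $S_1=R$, and let each of $S_2,\dots,S_N$ be the set of new edges. A perfect matching is balanced if and only if it has $k$ red edges.

For the converse, take a balanced instance with $n$ edges, whose perfect matchings have $m$ edges. Put $B=n+1$ and

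$$p_j=B^{N-1}+\sum_{i=2}^NB^{i-2}\big(\mathbb 1[j\in S_i]-\mathbb 1[j\in S_1]\big).$$

Then $1\le p_j<2B^{N-1}$, and a perfect matching satisfies $p(X)=mB^{N-1}+\sum_iB^{i-2}z_i(X)$. If the last sum is zero, its first nonzero counter would be divisible by $B$, which is impossible as $|z_i(X)|<B$. So $X$ is balanced if and only if $p(X)=mB^{N-1}$.

We now use the standard subdivision of edges (see [21]). Replace edge $j$ by a path of $2p_j-1$ edges, and color its $p_j$ odd-numbered edges red. Give its first edge the cost $c_j$ and its other edges the cost zero. The new graph is bipartite and has $O(n^N)$ edges.

On each path, a perfect matching takes either all odd-numbered edges or all even-numbered ones, and it covers the two ends of the path only in the first case. This gives a cost-preserving bijection between the perfect matchings of the two graphs, under which $X$ receives $p(X)$ red edges. Set $k=mB^{N-1}$; if this exceeds the number of red edges, there is no balanced solution. ∎

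For costs in unary, Minimum Cost Exact Matching has a randomized polynomial algorithm [19]. Hence $\text{Distr}_N$ Assignment with integer data has a randomized pseudopolynomial algorithm for fixed $N$. A deterministic algorithm for bipartite exact matching without costs has recently been announced [6]. For binary costs the complexity appears to be open, and we do not settle it.

### 4.4 The Minimum Cut problems

The two cut problems in undirected graphs lie at opposite extremes. Both proofs adapt arguments known for min-max cuts [2, 3].

**Proposition 2.** *For each fixed $N\ge2$, $\text{Distr}_N$ Minimum $s$–$t$ Cut is strongly NP-hard.*

*Proof.* Let $H=(V,E)$ be an instance of the NP-hard unweighted Minimum Bisection problem [11]. Add nodes $s,t$ and the edges $sv,vt$ for all $v\in V$. The old edges cost 1 and the new ones cost 0. Put $S_1=\{sv:v\in V\}$ and $S_2=\dots=S_N=\{vt:v\in V\}$.

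The cut with source side $W\cup\{s\}$ has $|V\setminus W|$ edges in $S_1$ and $|W|$ edges in $S_2$. So the balanced cuts are the bisections of $H$, with the same costs. Every cut has $|V|$ edges in $J=S_1\cup S_2$, and Theorem 1(b) applies. ∎

Consequently, unless P = NP, the constraints in Theorem 1(a) cannot be avoided: there is no general polynomial reduction of $\text{Distr}_2\,\mathcal P$ to $\mathcal P$.

**Proposition 3.** *$\text{Distr}_N$ Global Minimum Cut is polynomially solvable, even if $N$ is part of the input.*

*Proof.* Let $c_j=\frac1N\sum_i\min\{\hat\xi_{ij}+\epsilon,b_j\}$. Taking $d_i=\epsilon$ in (1) gives $c(X)\le F(X)$. For any feasible $d$, element $j$ contributes to (1) at most

$$\min\{\bar\xi_j+\epsilon,b_j\}\le\bar\xi_j+\min\{\epsilon,b_j\}\le2c_j.$$

Hence $F(X)\le2c(X)$. A cut with $c(X)=0$ is therefore optimal. If there is none, the $c$-cost of an optimal cut is at most twice the positive minimum. All such cuts can be listed in polynomial time [20], and each can be evaluated by Lemma 2. ∎

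## 5 Other norms and risk levels

We return to general $q$ and $\alpha$. The reduction below rests on one computation. Fix $1<q<\infty$ and positive numbers $\rho_1,\dots,\rho_m$. Put

$$D=2\sum_{k=1}^m\rho_k,\qquad \phi(r)=(D^q-r^q)^{1/q}.$$

**Lemma 3.** *Split the numbers $\rho_k$ into two vectors $\rho^1,\rho^2$. The maximum of $\sum_{i=1}^2(u_i+\|v_i\|_1)$ over numbers $u_i\in[0,D]$ and vectors $0\le v_i\le\rho^i$ with $\sum_{i=1}^2\|(u_i,v_i)\|_q\le D$ equals*

$$D/2+\phi\big(\|\rho^1\|_q+\|\rho^2\|_q\big).$$

*Proof.* Given in Appendix A. ∎

**Theorem 6.** *Fix $N\ge2$, $\alpha\in(0,1]$ and $q\in[1,\infty]$, rational or infinite. Let $\mathcal P$ be RS, Shortest Path or Spanning Tree. Then Distr $\mathcal P$ with a box support is polynomially solvable if $\alpha=1$ and $q\in\{1,\infty\}$. In all other cases it is NP-hard.*

*Proof.* Let $\alpha=1$. For $q=\infty$, use Theorems 2 and 4. For $q=1$, Lemma 1 gives $F(X)=\min\{b(X),\bar\xi(X)+\epsilon\}$, so two deterministic problems suffice, as observed in [12].

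For hardness it is enough to treat RS. Let $p_1,\dots,p_m$ be positive integers forming an instance of Partition [10]. Create the classes $\{k^1,k^2\}$, $k\in[m]$. For a solution $X$, put

$$\pi(X)=\sum_{k^1\in X}p_k-\sum_{k^2\in X}p_k .$$

We must decide whether $\pi(X)=0$ for some $X$.

*Case 1: $\alpha<1$.* This is the usual two-scenario reduction [15]. Take $\epsilon=0$. In the first two observations, tool $k^1$ costs $p_k$ and $0$, and tool $k^2$ costs $0$ and $p_k$. In all other observations both cost $p_k/2$.

With $P=\frac12\sum_kp_k$, the observed costs of $X$ are $P+\pi(X)/2,\ P-\pi(X)/2,\ P,\dots,P$. Their CVaR is $P+\kappa|\pi(X)|/2$, where $\kappa$ is the CVaR of the empirical distribution of $1,-1,0,\dots,0$. As $\alpha<1$, we have $\kappa>0$. So an optimal solution minimizes $|\pi(X)|$.

*Case 2: $\alpha=1$ and $1<q<\infty$.* By bisection, compute positive rationals $\rho_k$ with $|\rho_k^q-p_k|<1/(2m)$. Add the one-element classes $\{0^1\}$ and $\{0^2\}$, and put $\rho_0=D$.

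For $k=0,\dots,m$ and $i=1,2$, tool $k^i$ has the cost interval $[0,\rho_k]$. Its cost is $0$ in observation $i$ and $\rho_k$ in all other observations. Let $\epsilon=D/N$.

The mean $\bar\xi(X)$ is the same for all solutions, and only observations 1 and 2 have nonzero slacks. Let $\rho^i$ list the numbers $\rho_k$ with $k\ge1$ and $k^i\in X$, and let $A_i=\|\rho^i\|_q^q$. The maximization in Lemma 1 is then the one in Lemma 3, with $u_i$ the increase on tool $0^i$. Therefore

$$F(X)=\text{const}+\tfrac1N\,\phi\big(A_1^{1/q}+A_2^{1/q}\big).$$

The function $\phi$ is strictly decreasing, $A_1+A_2$ does not depend on $X$, and $A\mapsto A^{1/q}$ is strictly concave. Hence an optimal solution minimizes $|A_1-A_2|$.

Finally, $A_1-A_2$ differs from the integer $\pi(X)$ by less than $1/2$. If a partition exists, an optimal solution has $|A_1-A_2|<1/2$, and thus $\pi(X)=0$. ∎

## 6 Conclusions

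We have described how the sample size governs the complexity of Wasserstein robust combinatorial optimization with interval costs. For the expectation and the maximum norm, $N$ observations amount to $N-1$ equality constraints with small coefficients. This gives exact polynomial algorithms for paths and trees with any fixed number of observations, although their min-max versions are NP-hard for two scenarios. It also separates these two problems: the sample size can be removed from the exponent for trees, but not for paths unless FPT = W[1].

Two questions remain. Program (4) has $2^N$ integer variables, and we do not know whether the spanning tree problem can be solved in time $2^{\mathrm{poly}(N)}$ times a polynomial. The assignment problem with two observations and binary data stays open, together with Minimum Cost Exact Matching.

## References

[1] A. Abboud, K. Lewi, and R. Williams. Losing weight by gaining edges. In *Proceedings of ESA*, 2014.

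[2] H. Aissi, C. Bazgan, and D. Vanderpooten. Complexity of the min-max (regret) versions of min cut problems. *Discrete Optimization*, 5:66–73, 2008.

[3] A. Armon and U. Zwick. Multicriteria global minimum cuts. *Algorithmica*, 46:15–26, 2006.

[4] D. Bertsimas and M. Sim. Robust discrete optimization and network flows. *Mathematical Programming*, 98:49–71, 2003.

[5] M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.

[6] Y. Du. Bipartite exact matching in P. arXiv:2604.01571, 2026.

[7] F. Eisenbrand, L. Rohwedder, and K. Węgrzycki. Sensitivity, proximity and FPT algorithms for exact matroid problems. arXiv:2404.03747, 2024.

[8] N. El Maalouly. Exact matching: algorithms and related problems. In *Proceedings of STACS*, 2023.

[9] D. Fischer, T. A. Hartmann, S. Lendl, and G. J. Woeginger. An investigation of the recoverable robust assignment problem. In *Proceedings of IPEC*, 2021.

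[10] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[11] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1:237–267, 1976.

[12] M. Jackiewicz, A. Kasperski, and P. Zieliński. Wasserstein robust combinatorial optimization problems. arXiv:2312.12769, 2023.

[13] H. Kim, D. Watel, A. Faye, and C. Hervet. On the complexity of the data-driven Wasserstein distributionally robust binary problem. Technical report hal-03595342, 2022.

[14] T. Kociumaka and A. Polak. Bellman–Ford is optimal for shortest hop-bounded paths. In *Proceedings of ESA*, 2023.

[15] P. Kouvelis and G. Yu. *Robust Discrete Optimization and Its Applications*. Kluwer, 1997.

[16] A. Lincoln, V. Vassilevska Williams, and R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. In *Proceedings of SODA*, 2018.

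[17] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8:538–548, 1983.

[18] P. Mohajerin Esfahani and D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations. *Mathematical Programming*, 171:115–166, 2018.

[19] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

[20] H. Nagamochi, K. Nishimura, and T. Ibaraki. Computing all small cuts in an undirected network. *SIAM Journal on Discrete Mathematics*, 10:469–481, 1997.

[21] C. H. Papadimitriou and M. Yannakakis. The complexity of restricted spanning tree problems. *Journal of the ACM*, 29:285–309, 1982.

[22] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[23] I. Wang, C. Becker, B. Van Parys, and B. Stellato. Mean robust optimization. arXiv:2207.10820, 2022.

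[24] Z. Wang, K. You, S. Song, and Y. Zhang. Wasserstein distributionally robust shortest path problem. *European Journal of Operational Research*, 284:31–43, 2020.

[25] R. K. Martin. Using separation algorithms to generate mixed integer model reformulations. *Operations Research Letters*, 10:119–128, 1991.

## A Appendix

**Proof of Lemma 1.** For feasible $\Delta_1,\dots,\Delta_N$, the empirical distribution of the points $\hat\xi_i+\Delta_i$ lies in the ball. So $F(X)$ is at least the stated value.

Conversely, take $\mathbb P$ in the ball. Conditioning the coupling on the observation gives $\mathbb P=\frac1N\sum_i\mathbb P_i$ with $\sum_i\mathrm E_{\mathbb P_i}\|\tilde\xi-\hat\xi_i\|_q\le N\epsilon$. Let $\Delta_i$ be the componentwise positive part of $\mathrm E_{\mathbb P_i}\tilde\xi-\hat\xi_i$. Then $0\le\Delta_i\le\sigma_i$, and Jensen's inequality gives $\sum_i\|\Delta_i\|_q\le N\epsilon$. Moreover, $\mathrm E_{\mathbb P}\,\tilde\xi(X)\le\bar\xi(X)+\frac1N\sum_i\Delta_i(X)$. ∎

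**Proof of Theorem 3.** We construct instances of $\text{Balanced}_N$ Shortest Path with polynomially bounded costs, in which all $s$–$t$ paths have the same number of arcs. Theorem 1(b) with $J=A$ then transfers the bounds. The path will guess each clique vertex several times. The counters and a sum of squares will force the guesses to agree; a similar use of squares appears in [1].

(a) Assume $\delta\le1$, and put $m=\lceil2/\delta\rceil$ and $k=(N+1)m$. Take a clique instance with vertex set $Y=\{0,\dots,\nu-1\}$ and edge weights $\omega$. Extend $\omega$ to equal and nonadjacent pairs by a polynomially bounded value larger than the weight of every $k$-clique. It suffices to minimize

$$\Omega(y)=\sum_{g<h}\omega(y_g,y_h)\qquad\text{over } y\in Y^k.$$

Split the $k$ positions into sets $U$ and $W$ of size $m$ and a set $Z$ of size $(N-1)m$. Name the positions in $Z$ by pairs $(i,e)$ with $2\le i\le N$ and $0\le e<m$. Put

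$$K=|Z|+1,\qquad B=K\nu,\qquad M=1+\tbinom k2\max\omega .$$

*Links.* A link is a directed path of exactly $B^m$ arcs. For $i\ge2$, an arc that belongs only to $S_i$ increases $z_i$ by one, and an arc that belongs to all sets except $S_i$ decreases $z_i$ by one. Neither changes another counter, and an arc in no set changes nothing. So a link can change the counters by any integer vector of 1-norm at most $B^m$. Its cost is placed on its first arc.

For a position $h=(i,e)\in Z$ we use two operations.

- A link that *sets* $h$ to $r\in Y$ changes $z_i$ by $-KrB^e$ and costs $MK(\nu^2-r^2)$.
- A link that *reads* $h$ as $y\in Y$ changes $z_i$ by $yB^e$ and costs $My^2$.

A link may read two positions, in which case the changes and the costs add up. Since $K\ge2$, every change has 1-norm at most $K\nu B^{m-1}=B^m$.

*The graph.* A bundle is a group of parallel links. An $s$–$t$ path passes through the following five parts in order.

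1. For each $h\in Z$ there is a bundle of $\nu$ links, which set $h$ to the different values in $Y$. These bundles are joined in series, starting at $s$.
2. For each pair $\{h,h'\}\subseteq Z$ there is a bundle of $\nu^2$ links, again joined in series. The link for $(y,y')$ reads $h$ as $y$ and $h'$ as $y'$, and has the extra cost $\omega(y,y')$.
3. For each $u\in Y^U$ a separate branch leads from the end of part 2 to a node $v_u$. It has one bundle for each $h\in Z$, joined in series. In that bundle, the link for $y$ reads $h$ as $y$ and has the extra cost $\sum_{g\in U}\omega(u_g,y)$.
4. For each $u\in Y^U$ and $w\in Y^W$ a single arc, belonging to no set, leads from $v_u$ to a node $v'_w$. Its cost is the total weight of the pairs within $U\cup W$ under $(u,w)$.
5. For each $w\in Y^W$ a separate branch leads from $v'_w$ to $t$. It is built as in part 3, with $W,w$ in place of $U,u$.

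The graph is acyclic, and all $s$–$t$ paths have the same number $L=O(\nu^m)$ of arcs. Parts 3 and 5 have $O(\nu^{m+1})$ links, so $n=O(\nu^{2m+1})$.

*Correctness.* A path sets each $h\in Z$ once, to a value $r_h$. It reads $h$ exactly $K$ times, as $y_h^1,\dots,y_h^K$: there are $|Z|-1$ readings in part 2 and one in each of parts 3 and 5. Let $D_h=\sum_ly^l_h-Kr_h$. Then

$$z_i=\sum_{e=0}^{m-1}D_{(i,e)}B^e,\qquad |D_h|<B.$$

As in the proof of Theorem 5, the path is balanced if and only if all $D_h$ are zero. In that case $\sum_l(y_h^l)^2-Kr_h^2=\sum_l(y^l_h-r_h)^2$. So a balanced path costs

$$|Z|MK\nu^2+M\sum_{h\in Z}\sum_{l=1}^K(y_h^l-r_h)^2+\Omega',$$

where $\Omega'$ is a sum of $\binom k2$ values of $\omega$. In particular, $0\le\Omega'<M$.

For every choice of $(u,w,r)$, the path with all $y_h^l=r_h$ is balanced and has $\Omega'=\Omega(u,w,r)$. Every other balanced path pays at least $M$ in the middle term. A cheapest balanced path therefore gives a minimizer of $\Omega$.

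*Running time.* The construction takes time $O(\nu^{2m+1})$, which is $O(\nu^{k-1})$ because $k\ge3m$ and $m\ge2$. An algorithm with running time $O(nL^{N-1-\delta})$ would solve the instance in time

$$O\big(\nu^{2m+1+m(N-1-\delta)}\big)=O\big(\nu^{k+1-m\delta}\big)=O\big(\nu^{k-1}\big),$$

which contradicts the hypothesis.

(b) We reduce from $k$-Clique with $k\ge3$, which is W[1]-hard [5]. Let $\omega$ be 0 on edges and 1 on all other pairs. Take $N=k+1$ and $m=1$, let $Z$ contain all $k$ positions, and keep only parts 1 and 2. Each position is now read $k-1$ times, so we put $K=k-1\ge2$.

The graph is series-parallel, and its size and costs are polynomial in $k$ and $\nu$. By the argument above, the minimum cost of a balanced path is $kMK\nu^2$ if and only if there is a $k$-clique. ∎

**Proof of Lemma 3.** Put $\beta_i=\|\rho^i\|_q$ and $\beta=\beta_1+\beta_2$, so that $0<\beta\le D/2$. Take a feasible solution and let $r=\|v_1\|_q+\|v_2\|_q\le\beta$. The triangle inequality in $\mathbb R^2$ gives

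$$\|(u_1+u_2,\,r)\|_q\le\sum_{i=1}^2\big\|(u_i,\|v_i\|_q)\big\|_q\le D,$$

so $u_1+u_2\le\phi(r)$. Furthermore,

$$\sum_{i=1}^2\|v_i\|_1=\frac D2-\sum_{i=1}^2\|\rho^i-v_i\|_1\le\frac D2-\sum_{i=1}^2\|\rho^i-v_i\|_q\le\frac D2-(\beta-r).$$

The objective is thus at most $D/2-\beta+r+\phi(r)$.

On $[0,D/2]$ we have $\phi(r)\ge D-r\ge r$, and hence $\phi'(r)=-(r/\phi(r))^{q-1}\ge-1$. So $r+\phi(r)$ is nondecreasing there, and the objective is at most $D/2+\phi(\beta)$.

This value is attained by $v_i=\rho^i$ and $u_i=\phi(\beta)\beta_i/\beta$. These values are feasible, because $u_i\le D$ and $\|(u_i,v_i)\|_q=D\beta_i/\beta$. ∎
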